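\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\newcommand{\Gap}{\operatorname{Gap}}
\newtheorem{approach}{Approach}

\begin{document}
\title{A short proof of the mixed oracle bounds for smooth min-max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider smooth strongly convex-strongly concave saddle-point problems in which gradients are available for the minimizing variable and only function values for the maximizing one. Gladin et al.\ stated separate accelerated bounds on the numbers of first- and zeroth-order oracle calls for such problems, using three nested accelerated methods. We give a short proof of both bounds under the same assumptions. Our method is an extragradient loop in which the two variables are averaged with complementary weights. Its analysis rests on one inequality, obtained by expanding two inner products. The only subproblem is an ordinary smooth minimization, which receives a fixed number of fast gradient steps. The method is deterministic and its guarantee holds for the duality gap.
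\end{abstract}

\section{Introduction}

This paper concerns the problem $\min_x\max_y f(x,y)$ with a \emph{mixed oracle}: one may compute $\nabla_x f$ and the value of $f$, but not $\nabla_y f$. This situation arises when a model is trained by backpropagation against an adversary who sees it as a black box. The two kinds of calls have different costs and are counted separately.

Non-accelerated methods for this setting were given by Sadiev et al.\ \cite{sadiev}. Gladin, Sadiev, Gasnikov, Dvurechensky, Beznosikov and Alkousa \cite{gladin} stated the accelerated bounds of Table~\ref{tab}. Their main theorem, the last one in \cite[Section 3.2]{gladin}, is our subject; their cutting-plane results for low-dimensional $x$ are independent of it. They exchange $\min$ and $\max$, apply Catalyst \cite{catalyst}, exchange again, and run a fast gradient method whose inexact oracle is produced by a randomized gradient-free method. The analysis needs regularity of the best responses and of the max-function, a convergence theorem for oracles that are accurate only with high probability, and the transfer of accuracies and confidence levels through three loops.

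With full gradients, accelerated rates were obtained by nested proximal schemes in \cite{ljj,wangli,foam}. Two recent works, both for unconstrained problems, are closest to ours. Zhang and Xu \cite{zhangxu} accelerate the extragradient method in a single loop by giving momentum to one variable. Podlipnova et al.\ \cite{podlipnova} determine the optimal number of full gradients. Their recursive method gives momentum to one variable, subtracts a multiple of the previous gradient for the other, and is analysed, as in Kovalev and Gasnikov \cite{foam}, through a partial conjugate. In these results one call returns both partial gradients, so the counts grow with $L_{yy}$, whereas the first-order bound in Table~\ref{tab} does not. Nguyen et al.\ \cite{nguyen} count partial gradients separately, but for a general coupling their bound is linear in $L_{xx}/\mu_x$.

Our idea is to apply both averaging and gradient correction to \emph{both} variables, with weights $\alpha$ and $1-\alpha$. The cross terms then pair up into two instances of the definition of convexity-concavity (Lemma~\ref{lem:main}). This holds for every $\alpha\in(0,1)$, and one choice of $\alpha$ gives both bounds, with no case distinction. The proof uses no Catalyst, no properties of best responses or max-functions, no inexact-oracle convergence theory and no probability. The only convergence result quoted is the textbook rate of Nesterov's method, and Remark~\ref{rem:self} shows that even this can be avoided.

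The other ingredients are known. The extragradient step and its estimate are due to Korpelevich \cite{korpelevich} and Nemirovski \cite{nemirovski}. Solving a proximal step to relative accuracy, block by block, comes from \cite{solodov,monteiro}. Partial conjugates of saddle functions go back to Rockafellar \cite{rockafellar}, and momentum is also combined with a gradient correction by Kim \cite{kim}.

Section~\ref{sec:bounds} states the theorem, Section~\ref{sec:method} describes the method, and Section~\ref{sec:analysis} contains the proof.

\begin{table}[H]
\caption{Oracle complexity ($\widetilde O$ hides logarithmic factors)}
\label{tab}
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{||c|c||}
\hline\hline
First-order calls & Zeroth-order calls\\
\hline
$\quad\widetilde O\Big(\sqrt{\frac{L_{xx}}{\mu_x}+\frac{2L_{xy}^2}{\mu_x\mu_y}}\Big)\quad$ &
$\quad\widetilde O\Big(n_y\sqrt{\frac{L_{xx}L_{yy}}{\mu_x\mu_y}+\frac{2L_{xy}^2}{\mu_x\mu_y}}\Big)\quad$\\[1ex]
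\hline\hline
\end{tabular}
\end{table}

\section{Solving Min-Max Problems with a Mixed Oracle}

Let $\X\subseteq\R^{n_x}$ be nonempty, closed and convex, and let $\Z=\X\times\R^{n_y}$. We study
\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\R^{n_y}}f(x,y).
\end{equation}
Norms are Euclidean and $\Pi$ denotes Euclidean projection. As in \cite{gladin}, the oracles $\nabla_x f$ and $f$ are exact, and projections onto $\X$ are computed exactly.

\subsection{Assumptions and complexity bounds}\label{sec:bounds}

The following are Assumptions 1(s) and 2 of \cite{gladin}. As usual, $L_{xx}\ge\mu_x>0$ and $L_{yy}\ge\mu_y>0$.

\smallskip
\noindent\textbf{Assumption 1.} On $\Z$, the function $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$.

\smallskip
\noindent\textbf{Assumption 2.} For all $z=(x,y)$ and $z'=(x',y')$ in $\Z$,
\begin{align*}
\|\nabla_xf(z)-\nabla_xf(z')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
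\|\nabla_yf(z)-\nabla_yf(z')\|&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.
\end{align*}

Under these assumptions there is a unique saddle point $z^*=(x^*,y^*)$. We are given a starting point $w_0=(u_0,v_0)\in\Z$ and a number $R$ with $\mu_x\|u_0-x^*\|^2+\mu_y\|v_0-y^*\|^2\le R^2$. Accuracy is measured by the duality gap
\[
\Gap(x,y)=\max_{y'\in\R^{n_y}}f(x,y')-\min_{x'\in\X}f(x',y).
\]

\begin{approach}\label{appr}
Problem \eqref{problem} is solved by the extragradient method with complementary weights (Algorithm~\ref{alg}). Every gradient in $y$ is replaced by forward differences along the $n_y$ coordinates.
\end{approach}

\begin{theorem}\label{thm}
Under Assumptions 1 and 2, for every $\varepsilon>0$, Approach~\ref{appr} deterministically finds a point of $\Z$ with duality gap at most $\varepsilon$. It makes
\[
O\left(\sqrt{\frac{L_{xx}}{\mu_x}+\frac{2L_{xy}^2}{\mu_x\mu_y}}\;\ln\Big(2+\frac{\Lambda^3R^2}{\varepsilon}\Big)\right)
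\]
calls to the first-order oracle $\nabla_xf$ and
\[
O\left(n_y\sqrt{\frac{L_{xx}L_{yy}}{\mu_x\mu_y}+\frac{2L_{xy}^2}{\mu_x\mu_y}}\;\ln\frac{2L_{yy}}{\mu_y}\;\ln\Big(2+\frac{\Lambda^3R^2}{\varepsilon}\Big)\right)
\]
calls to the zeroth-order oracle $f$. Here $\Lambda=\frac{L_{xx}}{\mu_x}+\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}+\frac{L_{yy}}{\mu_y}$ and the implied constants are absolute.
\end{theorem}

The gap is the sum of the primal and the dual error. Hence the output is an $(\varepsilon,\sigma)$-solution in the sense of \cite{gladin} (error at most $\varepsilon$ with probability at least $1-\sigma$) for every $\sigma\ge0$.

\begin{remark}
The theorem in \cite{gladin} is phrased for the three-loop scheme and lists its inner tolerances. We prove the same guarantee by another method, in which these tolerances have no counterpart. We also note that the proof in the March 2021 version of \cite{gladin} counts $\widetilde O(\sqrt{H_1/\mu_y})$ Catalyst steps, each with
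$\widetilde O\Big(\sqrt{\frac{L_{xx}}{\mu_x}+\frac{2L_{xy}^2}{\mu_x(\mu_y+H_1)}}\Big)$
first-order calls, and sets $H_1=L_{yy}$. The product can exceed the stated first-order bound by a factor $\sqrt{L_{yy}/\mu_y}$. The counts there do multiply to the stated bounds if $H_1=\mu_y+L_{xy}^2/L_{xx}$. Theorem~\ref{thm} gives the bounds as stated.
\end{remark}

\subsection{Extragradient method with complementary weights}\label{sec:method}

We pass to the variables $\sqrt{\mu_x}\,x$ and $\sqrt{\mu_y}\,y$, which changes neither the gap nor the number of calls. From now on $\mu_x=\mu_y=1$, $\|w_0-z^*\|\le R$, and the smoothness constants are, in terms of the original ones,
\[
a=\frac{L_{xx}}{\mu_x}\ge1,\qquad b=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\qquad c=\frac{L_{yy}}{\mu_y}\ge1 .
\]
Write $p=\nabla_xf$, $q=-\nabla_yf$ and $F=(p,q)$. The map $F$ is $\Lambda$-Lipschitz, where $\Lambda=a+b+c$. The parameters of the method are
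\[
M=\sqrt{a+2b^2},\qquad \eta=\frac1{2M},\qquad \alpha=\frac{M}{M+a},\qquad \beta=\frac{a}{M+a}.
\]
Since $1\le a\le M^2$, they satisfy
\begin{equation}\label{param}
\alpha+\beta=1,\qquad \frac\alpha\beta=\frac Ma\le M,\qquad \frac\beta\alpha=\frac aM\le M .
\end{equation}
For $z=(x,y)$ and $w=(u,v)$ in $\Z$ we define an averaged point and a corrected gradient $T_z=(T_z^x,T_z^y)$ by
\begin{gather*}
z[w]=(\beta x+\alpha u,\ \alpha y+\beta v)\in\Z,\\
T_z^x(w)=\frac{p(z[w])-\alpha p(z)}{\beta},\qquad
T_z^y(w)=\frac{q(z[w])-\beta q(z)}{\alpha}.
\end{gather*}
The weights move curvature from one variable to the other. The Lipschitz constants of $T_z^x$ are $a\alpha/\beta=M$ in $u$ and $b\le M$ in $v$, so
\begin{equation}\label{lip}
\eta^2\|T_z^x(w)-T_z^x(w')\|^2\le\tfrac12\|w-w'\|^2 .
\end{equation}
This permits an explicit step in $u$. The map $T_z^y(u,\cdot)$ is the gradient of the convex function $v\mapsto-\frac1{\alpha\beta}f(z[u,v])-\frac\beta\alpha\langle q(z),v\rangle$, and its Lipschitz constant is $c\beta/\alpha=ac/M$. This may be large, so in $v$ we take an approximate proximal step by Nesterov's method. Set
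\[
\ell=1+\frac{ac}{2M^2},\qquad m=\big\lceil\sqrt\ell\,\ln(18\ell^3)\big\rceil .
\]

\begin{proposition}[Nesterov \cite{nesterov}; see {\cite[Theorem 3.18]{bubeck}}]\label{prop:fgm}
Let $\varphi:\R^n\to\R$ be $1$-strongly convex with $\ell$-Lipschitz gradient and minimizer $v^\circ$. The fast gradient method
\[
\xi^0=v^0,\qquad v^{j+1}=\xi^j-\tfrac1\ell\nabla\varphi(\xi^j),\qquad
\xi^{j+1}=v^{j+1}+\tfrac{\sqrt\ell-1}{\sqrt\ell+1}(v^{j+1}-v^j)
\]
satisfies $\|v^j-v^\circ\|^2\le 2(\varphi(v^j)-\varphi(v^\circ))\le 2\ell\, e^{-j/\sqrt\ell}\|v^0-v^\circ\|^2$.
\end{proposition}

Because of the constraint, the method begins and ends with one projected gradient step in the first variable,
\[
S(w)=\big(\Pi_\X(u-p(w)/\Lambda),\ v\big).
\]

\begin{algorithm}[H]
\caption{Extragradient method with complementary weights}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $w_0=(u_0,v_0)\in\Z$, number of iterations $N$. Set $z_0=S(w_0)$.
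\For{$k=0,\dots,N-1$, with $T=T_{z_k}$ and $w_k=(u_k,v_k)$,}
\State $\hat u=\Pi_\X\big(u_k-\eta T^x(w_k)\big)$
\State Get $\hat v$ by $m$ fast gradient steps from $v_k$ on the function $\varphi$ with
\[
\nabla\varphi(v)=v-v_k+\eta T^y(\hat u,v)
\]
\State $\hat w=(\hat u,\hat v)$, \quad $\tilde w=\Pi_\Z\big(w_k-\eta T(\hat w)\big)$
\State $z_{k+1}=z_k[\hat w]$, \quad $w_{k+1}=(\tilde w+\eta z_{k+1})/(1+\eta)$
\EndFor
\State \textbf{Output:} $S(w_N)$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Approach \ref{appr}}\label{sec:analysis}

We first assume that $q$ is computed exactly. The algorithm commutes with translations and ignores additive constants in $f$, so we may take $z^*=0$ and $f(0)=0$. The optimality conditions are then
\begin{equation}\label{opt}
q(0)=0,\qquad \langle p(0),x\rangle\ge0\quad\text{for all }x\in\X .
\end{equation}
For $z=(x,y)\in\Z$ put
\[
A(z)=\langle p(z),x\rangle-f(z),\qquad B(z)=\langle q(z),y\rangle+f(z),\qquad
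P=\frac\alpha\beta A+\frac\beta\alpha B .
\]
Thus $A(z)+B(z)=\langle F(z),z\rangle$. (The numbers $A(z)$ and $B(z)$ are values of the two partial conjugates of $f$, but we do not use this.) The next lemma is the source of the acceleration.

\begin{lemma}\label{lem:main}
Let $z,w\in\Z$ and $z'=z[w]$. Then $0\le 2\eta P(z)\le\langle F(z),z\rangle$ and
\[
\langle T_z(w),w\rangle\ge(1+\eta)P(z')-P(z)+\tfrac12\|z'\|^2 .
\]
\end{lemma}

\begin{proof}
Unprimed symbols are evaluated at $z$ and primed symbols at $z'$. For any two points $z,z'\in\Z$, Assumption 1 gives
\[
f(z)+\langle p,x'-x\rangle+\tfrac12\|x'-x\|^2\le f(x',y)\le f(z')+\langle q',y'-y\rangle-\tfrac12\|y'-y\|^2,
\]
and therefore
\begin{equation}\label{two}
\langle p,x'\rangle+\langle q',y\rangle+\tfrac12\|z'-z\|^2\le A+B' .
\end{equation}
Taking either point to be $0$ and using \eqref{opt} shows that $A,B\ge\frac12\|z\|^2$ on $\Z$. By \eqref{param} it follows that $0\le2\eta P\le A+B$, which is the first claim.

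Now let $z'=z[w]$, so that $\alpha u=x'-\beta x$ and $\beta v=y'-\alpha y$. We expand, and apply \eqref{two} to the pairs $(z,z')$ and $(z',z)$:
\begin{align*}
\alpha\beta\langle T_z(w),w\rangle
&=\langle p'-\alpha p,\,x'-\beta x\rangle+\langle q'-\beta q,\,y'-\alpha y\rangle\\
&=A'+B'+\alpha\beta(A+B)\\
&\qquad-\alpha\big(\langle p,x'\rangle+\langle q',y\rangle\big)-\beta\big(\langle p',x\rangle+\langle q,y'\rangle\big)\\
&\ge A'+B'+\alpha\beta(A+B)-\alpha(A+B')-\beta(A'+B)\\
&=\alpha A'+\beta B'-\alpha^2A-\beta^2B\\
&=\alpha\beta\,(P'-P+A'+B').
\end{align*}
The last two lines use $\alpha+\beta=1$. Finally, $A'+B'$ is at least $2\eta P'$ and at least $\|z'\|^2$, hence at least $\eta P'+\frac12\|z'\|^2$. \qed
\end{proof}

Adding the usual extragradient estimate gives a linear rate.

\begin{lemma}\label{lem:rate}
The quantity $E_k=\|w_k\|^2+2\eta P(z_k)$ satisfies $(1+\eta)E_{k+1}\le E_k$.
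\end{lemma}

\begin{proof}
The function $\varphi$ in Algorithm~\ref{alg} is $1$-strongly convex with $\ell$-Lipschitz gradient. Let $v^\circ$ be its minimizer and $d=\|v_k-v^\circ\|$. By Proposition~\ref{prop:fgm} and the choice of $m$, we have $\|\hat v-v^\circ\|\le d/(3\ell)$. Hence $\|\hat v-v_k\|\ge 2d/3$ and
\[
\|\nabla\varphi(\hat v)\|\le d/3\le\tfrac12\|\hat v-v_k\| .
\]
Put $t=T(\hat w)$ and $s=\big(T^x(w_k),(v_k-\hat v)/\eta\big)$. Then $\tilde w=\Pi_\Z(w_k-\eta t)$ and $\hat w=\Pi_\Z(w_k-\eta s)$, and by \eqref{lip}
\[
\eta^2\|t-s\|^2=\eta^2\|T^x(\hat w)-T^x(w_k)\|^2+\|\nabla\varphi(\hat v)\|^2\le\|\hat w-w_k\|^2 .
\]
The optimality conditions of the two projections, tested at $0$ and at $\tilde w$ respectively, and then Young's inequality give
\begin{align*}
2\eta\langle t,\tilde w\rangle&\le\|w_k\|^2-\|\tilde w\|^2-\|\tilde w-w_k\|^2,\\
2\eta\langle s,\hat w-\tilde w\rangle&\le\|\tilde w-w_k\|^2-\|\hat w-w_k\|^2-\|\hat w-\tilde w\|^2,\\
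2\eta\langle t-s,\hat w-\tilde w\rangle&\le\|\hat w-w_k\|^2+\|\hat w-\tilde w\|^2 .
\end{align*}
Their sum is $2\eta\langle T(\hat w),\hat w\rangle\le\|w_k\|^2-\|\tilde w\|^2$. By Lemma~\ref{lem:main},
\[
\|\tilde w\|^2+\eta\|z_{k+1}\|^2+2\eta(1+\eta)P(z_{k+1})\le E_k .
\]
By convexity of $\|\cdot\|^2$, the first two terms sum to at least $(1+\eta)\|w_{k+1}\|^2$. \qed
\end{proof}

The last lemma handles the first and the final step.

\begin{lemma}\label{lem:ends}
Let $w\in\Z$, $\|w\|\le r$ and $\bar w=S(w)$. Then $\langle F(\bar w),\bar w\rangle\le21\Lambda r^2$ and $\Gap(\bar w)\le25\Lambda^2r^2$.
\end{lemma}

\begin{proof}
Write $w=(u,v)$ and $\bar w=(\bar u,v)$. By \eqref{opt}, $\Pi_\X(-p(0)/\Lambda)=0$. Projections are nonexpansive, so $\|\bar u\|\le2r$. Hence $\|\bar u-u\|\le3r$, $\|\bar w\|\le3r$ and $\|q(\bar w)\|\le3\Lambda r$. For $z=(x,y)\in\Z$ the definition of $\bar u$ gives $\langle p(w)+\Lambda(\bar u-u),\bar u-x\rangle\le0$, so $\langle p(\bar w),\bar u-x\rangle\le6\Lambda r\|\bar u-x\|$. As $6^2+3^2\le7^2$, we obtain
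\[
\langle F(\bar w),\bar w-z\rangle\le7\Lambda r\|\bar w-z\| .
\]
Taking $z=0$ proves the first claim. The second follows from Assumption 1:
\[
f(\bar u,y)-f(x,v)\le\langle F(\bar w),\bar w-z\rangle-\tfrac12\|\bar w-z\|^2\le\tfrac12(7\Lambda r)^2 .
\]
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm}]
\emph{Number of iterations.} Lemmas~\ref{lem:main} and~\ref{lem:ends} give $E_0\le R^2+21\Lambda R^2\le22\Lambda R^2$. Since $P\ge0$, Lemma~\ref{lem:rate} gives $\|w_N\|^2\le22\Lambda R^2(1+\eta)^{-N}$. Set
\[
r=\frac{\sqrt\varepsilon}{5\Lambda},\qquad
N=\Big\lceil3M\ln\Big(2+\frac{2200\,\Lambda^3R^2}{\varepsilon}\Big)\Big\rceil .
\]
As $\ln(1+\eta)\ge\frac1{2M+1}\ge\frac1{3M}$, we get $\|w_N\|\le r/2$.

\emph{Finite differences.} Let $e_1,\dots,e_{n_y}$ be the standard basis. Approach~\ref{appr} replaces $q$ by
\[
q_\tau(x,y)=\sum_{i=1}^{n_y}\frac{f(x,y)-f(x,y+\tau e_i)}{\tau}\,e_i ,
\]
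which costs $n_y+1$ function values. Each coordinate is in error by at most $c\tau/2$, so
\[
\|q_\tau(z')-q(z)\|\le\Lambda\|z'-z\|+c\tau\sqrt{n_y}/2\qquad\text{for all }z,z'\in\Z .
\]
The computation of $w_N$ is a fixed finite list of operations with no branching. Each is a linear combination with predetermined coefficients, a projection, or an evaluation of $p$ or $q$, and so is Lipschitz with a known constant. All evaluation points lie in $\Z$, also when $q_\tau$ is used. By induction along the list, the replacement moves $w_N$ by at most $C\tau$, where $C>0$ is computable from $a,b,c,n_y$ and $N$. The oracle is exact and the number of calls does not depend on $\tau$, so we may take $\tau=r/(2C)$. The computed $w_N$ then has norm at most $r$, and by Lemma~\ref{lem:ends} the output has gap at most $25\Lambda^2r^2=\varepsilon$.

\emph{Number of calls.} An iteration evaluates $p$ at most three times and $q_\tau$ at most $m+2$ times. So there are at most $3N+2$ first-order calls, which is the first bound, and at most $(n_y+1)(m+2)N$ zeroth-order calls. Since $\ell\le2c$, we have $m+2=O(\sqrt\ell\,\ln(2c))$. The second bound now follows from
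\[
M\sqrt\ell=\sqrt{a+2b^2+ac/2}\le\sqrt{\tfrac32\,(ac+2b^2)} .
\]
\qed
\end{proof}

\begin{remark}\label{rem:self}
Proposition~\ref{prop:fgm} is quoted only for convenience. When there is no variable $y$, Algorithm~\ref{alg} has no inner loop and Lemma~\ref{lem:rate} does not use the proposition. Apply this case to $f=\varphi$ on $\X=\R^n$, with $a=\ell$, $b=0$ and $z_0=w_0=v^0$. Lemma~\ref{lem:main} gives $E_0\le(1+\ell)\|v^0-v^\circ\|^2$, so Lemma~\ref{lem:rate} gives
\[
\|w_j-v^\circ\|^2\le2\ell\, e^{-j/(3\sqrt\ell)}\|v^0-v^\circ\|^2 .
\]
Thus $3m$ iterations of the method itself can replace the $m$ fast gradient steps, and Theorem~\ref{thm} then depends on no outside convergence result.
\end{remark}

\end{document}
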